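# A SHORT PROOF OF THE COMPLEXITY DICHOTOMY FOR DIVERSE RANK AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diverse rank aggregation asks for $k$ optimal consensus rankings that lie far apart. Anonymous (2026) proved a dichotomy for this problem under the Spearman footrule. The sum of the pairwise distances can be maximized in polynomial time, which settles $k=2$. Maximizing the minimum pairwise distance is NP-hard for each fixed $k\ge 3$, even on distinct input rankings.

We give simpler proofs of both statements at full strength. The main tool is an explicit input profile: take the affine permutations modulo a prime and make at most one adjacent swap in each. This replaces an inverse-Laplacian construction, a decomposition into permutation matrices, and a separate gadget for removing duplicates. A bundle of $k$ parallel edges then handles every $k\ge3$ at once. On the algorithmic side, we need neither linear-programming duality nor an exchange argument.

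## 1 INTRODUCTION

A set of rankings can have many optimal consensuses, and a user may wish to see several that differ substantially. Under the Spearman footrule, finding one consensus is an assignment problem (Dwork et al., 2001). Finding several diverse ones was studied by Arrighi et al. (2021) for the Kendall–tau distance, and by Anonymous (2026) for the footrule. Appendix A discusses other related work.

The main result of Anonymous (2026), henceforth the *source paper*, is the dichotomy formed by its Theorems 3.1 and 4.1. Most of the work lies in the hardness half, whose proof runs through seven lemmas and is the only one we know of. The obstacle is that a reduction cannot choose the assignment costs freely. They must come from actual rankings, and those rankings must be distinct. This raises the question of whether suitable rankings can simply be written down.

**Our contributions.** We show that they can, and we reprove the dichotomy without using any lemma of the source paper.

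*Sum dispersion.* We obtain the same running time by optimizing a single penalized objective (Theorem 3.1). We keep the source paper's coefficients $2t-k-1$ and its factorization into matchings. We drop its dual solution, tight-edge graph, and exchange lemma.

*Min dispersion.* Our principal contribution is the hardness proof (Theorem 4.1). It starts from the same NP-complete problem as the source paper and also passes through weighted matchings. The steps change as follows.

| Task | Source paper | This paper |
|---|---|---|
| Handle every $k\ge3$ | Pad to a $k$-regular graph, then add $K_{k,k}$ and a large base weight (Lemmas G.2, G.4) | Add $k$ parallel edges |
| Turn weights into distances | Five-edge paths with tailored coordinates (Lemma G.5) | The two halves of an edge compete for one distant position |
| Prescribe the optimal rankings | Centering matrix, path Laplacian, decomposition into permutation matrices (Lemmas G.6–G.8) | At most one swap per affine permutation |
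| Make the inputs distinct | Extra candidates and an exchange argument (Lemma G.9) | They are already distinct |

The size of our reduction is polynomial jointly in $k$ and the input, whereas the exponent of the earlier one grows with $k$. We also give a short proof of the source paper's ex-ante guarantee, with factor $1$ in place of $1/2-\epsilon$ (Corollary 4.2). Its results on robust-farthest oracles and approximate medians lie outside the dichotomy and are not treated here.

## 2 PRELIMINARIES

A *ranking* $\sigma$ is a bijection from a set of $d$ candidates to the positions $[d]=\{1,\dots,d\}$. For a set $M$ of weighted edges, $w(M)$ is its total weight.

**Distance metric.** The footrule distance is $F(\sigma,\tau)=\sum_i|\sigma(i)-\tau(i)|$. It is an integer smaller than $d^2$.

**Definition 2.1** (Median). Given a multiset $S$ of $n$ rankings, let $\mathrm{cost}(\sigma)=\sum_{\pi\in S}F(\sigma,\pi)$. A *median* is a ranking of minimum cost.

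We have $\mathrm{cost}(\sigma)=\sum_i c_{i,\sigma(i)}$, where $c_{i,p}=\sum_{\pi\in S}|p-\pi(i)|$.

**Definition 2.2** (Dispersion). For a tuple $T=(\sigma_1,\dots,\sigma_k)$ of rankings, repetitions allowed, let
$$\mathtt{Obj}_{sum}(T)=\sum_{a<b}F(\sigma_a,\sigma_b),\qquad \mathtt{Obj}_{min}(T)=\min_{a<b}F(\sigma_a,\sigma_b).$$
Their maxima over $k$-tuples of medians are $\mathtt{OPT}_{sum}$ and $\mathtt{OPT}_{min}$.

**External results.** We use four published facts.

1. An optimal assignment of $N$ objects to $N$ places can be computed in $O(N^3)$ time (Edmonds & Karp, 1972).
2. A regular bipartite multigraph of positive degree has a perfect matching (Kőnig, 1916).
3. For each integer $x\ge1$, there is a prime in $(x,2x]$ (Bertrand's postulate).
4. *Edge precoloring extension* is NP-complete (Fiala, 2003). The input is a 3-regular bipartite graph with disjoint matchings $P_1,P_2,P_3$. The question is whether the edges can be partitioned into perfect matchings $M_1,M_2,M_3$ with $P_j\subseteq M_j$ for each $j$.

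## 3 ONE ASSIGNMENT FOR MAX-SUM DISPERSION

We begin with the tractable half. The two objectives agree when $k=2$, so this also solves min dispersion for two rankings.

**Theorem 3.1.** *Given $n$ rankings of $d$ candidates and an integer $k\ge2$, a $k$-tuple of medians attaining $\mathtt{OPT}_{sum}$ can be found in $O(nd+(kd)^3)$ time.*

**Algorithm description.** A *table* is a $d\times k$ array $(p_{i,t})$, with one row per candidate, in which each position appears exactly $k$ times. Put $\Lambda=k^2d^2$.

1. Assign $k$ copies of each position to the $kd$ cells so as to maximize the *value*
$$\sum_{i,t}\big((2t-k-1)\,p_{i,t}-\Lambda\, c_{i,p_{i,t}}\big).$$
2. Reorder the entries within rows so that every column is a ranking, and return the columns.

Appendix B contains the analysis.

## 4 SHORT PROOFS FOR MAX-MIN DIVERSITY

**Hardness for three or more rankings.**

**Theorem 4.1.** *Fix $k\ge3$. Given $S$ and an integer $D$, it is NP-complete to decide whether $S$ has $k$ medians at pairwise distance at least $D$. This holds even if the rankings in $S$ are distinct.*

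We first turn a precoloring instance into a question about $k$ distant perfect matchings. We then encode those matchings by giving each position a list of candidates allowed to occupy it.

To enforce the lists, we start from the affine permutations, against which all rankings have the same cost. Whenever candidate $0$ stands next to a candidate allowed in its position, we swap the two. Each allowed placement then becomes cheaper by exactly $2$. Two affine permutations agree in at most one position, so the swaps create no duplicates. Appendix C gives the full proof.

As the source paper notes, the theorem excludes an FPTAS unless $\mathrm P=\mathrm{NP}$, because the objective is an integer below $d^2$.

**An ex-ante guarantee.** Theorem 4.3 of the source paper uses multiplicative weights to give every pair expected distance at least $(1/2-\epsilon)\mathtt{OPT}_{min}$. A random shuffle does better.

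**Corollary 4.2.** *There is a randomized algorithm, polynomial in $n,d,k$, that returns medians $\sigma_1,\dots,\sigma_k$ with $\mathbb E[F(\sigma_a,\sigma_b)]\ge\mathtt{OPT}_{min}$ for all $a<b$.*

*Proof.* Return the tuple of Theorem 3.1 in uniformly random order. Every pair has expected distance $\mathtt{OPT}_{sum}/\binom k2$. An optimal max-min tuple shows that this is at least $\mathtt{OPT}_{min}$. □

Like the original guarantee, this does not bound the minimum distance in a particular outcome.

## 5 CONCLUSION

The tractable half of the dichotomy follows from one penalized assignment problem, and the hard half from three elementary lemmas. Our hard instances have $d(d-1)$ input rankings. The proof does not determine whether a constant number of input rankings would suffice.

## A RELATED WORK AND SOURCES OF IDEAS

Several ideas in Appendix C come from Anonymous (2026):

- reducing from Fiala's problem and encoding colors by powers of a base;
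- balancing the colors with special edges and summing the pairwise constraints;
- representing weights by distant positions padded with dummy candidates.

Our identity (4) is also the scalar form of their Laplacian identity.

Perturbing a balanced profile by adjacent swaps follows the spirit of McGarvey's (1953) construction for majority relations. Affine permutations are the classical source of orthogonal Latin squares (Bose, 1938). The half-edge encoding is a variant of Tutte's (1954) factor gadget. Chakraborty et al. (2026, Appendix B) show, for fair aggregation, that every integer matrix arises as a matrix of footrule costs up to row and column offsets. That statement covers more general costs than our Lemma C.4, whose purpose is to give an explicit profile without duplicates.

Fomin et al. (2024) solve the diverse-pair problem for maximum matchings in bipartite graphs through weighted 2-factors. Bruchhold et al. (2026) prove weak NP-hardness for three max-min diverse schedules by reduction from Partition. Such a reduction does not transfer directly, since footrule distances are polynomially bounded.

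## B ANALYSIS OF THE MAX-SUM ALGORITHM

*Proof of Theorem 3.1.* For a tuple $T$ of $k$ arbitrary rankings, define
$$\Psi(T)=\mathtt{Obj}_{sum}(T)-\Lambda\sum_{a=1}^k\mathrm{cost}(\sigma_a).$$
Costs are integers and $0\le\mathtt{Obj}_{sum}<\Lambda$. Hence a maximizer of $\Psi$ consists of medians and attains $\mathtt{OPT}_{sum}$.

Any numbers $p_1,\dots,p_k$ satisfy
$$\sum_t(2t-k-1)p_t=\sum_{a<b}(p_b-p_a)\le\sum_{a<b}|p_b-p_a|,$$
with equality when they are nondecreasing. Write $T$ as the columns of a table and reorder within rows. This leaves the cost term unchanged. The resulting value is therefore at most $\Psi(T)$, with equality when the rows are sorted.

Every table arises from some tuple in this way. Indeed, the pairs $(i,p_{i,t})$ form a $k$-regular bipartite multigraph, and removing a perfect matching $k$ times gives the required columns. So Step 2 is possible, and its output $T^\star$ satisfies, for every $T$,
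$$\Psi(T^\star)\ \ge\ \text{maximum value of a table}\ \ge\ \Psi(T).$$

Counting how often each candidate occupies each position gives all $c_{i,p}$ in $O(nd+d^3)$ time. Step 1 takes $O((kd)^3)$ time and Step 2 takes $O(kd^3)$ time. All numbers have $O(\log(nkd))$ bits. □

## C PROOF OF HARDNESS FOR MAX-MIN DIVERSITY

### C.1 From Precolorings to Distant Matchings

**Lemma C.1.** *Let $k\ge3$, and take a precoloring instance $G$ with $\nu$ vertices per side. In polynomial time one can construct an integer $W$ and a bipartite multigraph $H$ with $3\nu+k$ edges and positive integer weights $O(\nu^4)$, as follows. The multigraph $H$ has a perfect matching, and the precoloring extends if and only if $H$ has $k$ perfect matchings whose pairwise symmetric differences weigh at least $2W$.*

*Proof.* Let $P_0$ be the set of uncolored edges and let $r=\nu+1$. Give each edge of $P_j$ weight $r^j$, for $j=0,1,2,3$. Put
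$$t_j=|P_j|\,r^j+(\nu-|P_j|)\quad(j=1,2,3),\qquad W=w(E(G))=t_1+t_2+t_3.$$
A perfect matching $M$ has $\nu<r$ edges, so the base-$r$ digits of $w(M)$ are the numbers $|M\cap P_i|$. Thus $w(M)=t_j$ exactly when the precolored edges of $M$ are precisely those of $P_j$.

We claim that the precoloring extends if and only if $G$ has perfect matchings $M_1,M_2,M_3$ with
$$w(M_a\triangle M_b)\ge t_a+t_b\qquad(1\le a<b\le3).\tag{1}$$
The classes of an extension are disjoint and have weights $t_1,t_2,t_3$, so they satisfy (1).

Conversely, add the three inequalities. An edge lies in at most two of the symmetric differences, so
$$2W\le\sum_{a<b}w(M_a\triangle M_b)\le2\,w(M_1\cup M_2\cup M_3)\le 2W.$$
The matchings therefore cover all $3\nu$ edges, which makes them disjoint. Each inequality in (1) is also tight, so $w(M_a)+w(M_b)=t_a+t_b$ for all three pairs. This gives $w(M_j)=t_j$, and hence $P_j\subseteq M_j$. The claim follows.

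Form $H$ by adding two new vertices joined by parallel edges $f_1,\dots,f_k$, with
$$w(f_j)=W-t_j\quad(j\le3),\qquad w(f_j)=2W\quad(j\ge4).$$
A perfect matching of $H$ is a perfect matching of $G$ together with one $f_j$, and one exists because $G$ is regular. Two that share an $f_j$ differ in weight-$W$ worth of edges at most. So any solution can be indexed as $M_j\cup\{f_j\}$ for $j\in[k]$, and its constraints read
$$w(M_a\triangle M_b)+w(f_a)+w(f_b)\ge2W\qquad(a<b).$$
These hold automatically when $b\ge4$, and the remaining three are exactly (1). □

### C.2 From Matchings to Lists

**Definition C.2** (List system). Let $d\ge7$ be prime, and let the candidates be the residues $0,\dots,d-1$ modulo $d$. A *list system* gives each position $p\in[d]$ a set $A_p$ of nonzero candidates, such that $A_d=\emptyset$ and no list contains both $c$ and $-c$. A ranking is *admissible* if each position $p<d$ holds a member of $A_p$.

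An admissible ranking necessarily puts candidate $0$ last.

**Lemma C.3.** *Let $H$ be a bipartite multigraph with a perfect matching, $m\ge2$ edges, and integer weights in $[1,w_{\max}]$. Put $L=4m^2$. In time polynomial in $m$ and $w_{\max}$, one can construct a list system with $d=O(m^2w_{\max})$ and a map $\sigma\mapsto M_\sigma$ from its admissible rankings onto the perfect matchings of $H$, such that*
$$\big|F(\sigma,\tau)-2L\,w(M_\sigma\triangle M_\tau)\big|<L.\tag{2}$$

*Proof.* Let $U,V$ be the sides of $H$, so $|U|=|V|$. Cut each edge into two *halves*, one at each endpoint. Create the following *slots*, each with a list and a height.

| Owner | Number of slots | List | Height |
|---|---|---|---|
| edge $e$ | $1$ | the two halves of $e$ | $w(e)$ |
| $u\in U$ | $1$ | the halves at $u$ | $0$ |
| $v\in V$ | $\deg(v)-1$ | the halves at $v$ | $0$ |

There are $m+|U|+(m-|V|)=2m$ slots. Number them $1,\dots,2m$, and put slot $s$, of height $h_s$, at position $s+Lh_s$. These positions are distinct modulo $L$. Let $d$ be the least prime exceeding them all, found by trial division. Then $L<d\le2(2m+Lw_{\max})$.

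Name the halves $1,\dots,2m$. Give each unused position below $d$ a singleton list containing its own dummy candidate from $2m+1,\dots,d-1$, and set $A_d=\emptyset$. Since $d$ is odd and $d>4m$, no list contains both $c$ and $-c$.

An admissible ranking puts one half of each edge in that edge's slot and sends the other half to a slot of its own endpoint. Consider any such choice of halves, and let $M$ be the set of edges that send a half to $U$. Then $u\in U$ receives $\deg_M(u)$ halves, and $v\in V$ receives $\deg(v)-\deg_M(v)$. These counts match the numbers of slots exactly when $M$ is a perfect matching. This defines $M_\sigma$ and shows that every perfect matching occurs.

Now compare admissible rankings $\sigma$ and $\tau$. Only halves move. If $e\in M_\sigma\triangle M_\tau$, each half of $e$ changes height by $w(e)$; otherwise neither changes height. The displacement of each half differs from $L$ times its absolute change of height by less than $2m$. Summing over the $2m$ halves gives (2). □

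### C.3 From Lists to Distinct Input Rankings

**Lemma C.4.** *Given a list system that has an admissible ranking, one can construct, in time polynomial in $d$, a set $S$ of $d(d-1)$ distinct rankings whose medians are exactly the admissible rankings.*

*Proof.* For $p\in[d]$ and a nonzero residue $c$, let $\rho_{p,c}$ be the ranking that puts candidate $(q-p)c \bmod d$ at position $q$. It has $0$ at position $p$. The neighbors of $0$, where they exist, are $-c$ and $c$, so at most one belongs to $A_p$. **If a neighbor of $0$ belongs to $A_p$, swap it with $0$.** Let $S$ consist of the resulting rankings.

Two different affine functions modulo a prime agree at no more than one point. After the swaps, two of our rankings thus agree in at most $1+2+2<d$ positions, so they are distinct.

Fix any ranking $\sigma$. Before the swaps, for each fixed $c$, every candidate visits every position once as $p$ varies. The cost of $\sigma$ is then
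$$K=(d-1)\sum_{x,q\in[d]}|x-q|,$$
which does not depend on $\sigma$.

Next fix $p$ and $i\in A_p$. For each position $q$ adjacent to $p$, exactly one original ranking has $0$ at $p$ and $i$ at $q$. Its swap changes the cost of $\sigma$ by
$$\big(|\sigma(0)-q|-|\sigma(0)-p|\big)-\big(|\sigma(i)-q|-|\sigma(i)-p|\big).\tag{3}$$
For every $x\in[d]$,
$$\sum_{q\in[d]:\,|q-p|=1}\big(|x-q|-|x-p|\big)=2\cdot\mathbf 1\{x=p\}-\mathbf 1\{p\in\{1,d\}\},\tag{4}$$
because a step from $p$ toward $x$ contributes $-1$ and any other step contributes $+1$. So the sum of (3) over $q$ is $2\cdot\mathbf 1\{\sigma(0)=p\}-2\cdot\mathbf 1\{\sigma(i)=p\}$.

Summing over all $p$ and $i\in A_p$ counts each swap once and gives
$$\mathrm{cost}(\sigma)=K+2\,|A_{\sigma(0)}|-2\,\big|\{p:\sigma^{-1}(p)\in A_p\}\big|.$$
Since $A_d=\emptyset$, admissible rankings cost $K-2(d-1)$, and all others cost at least $K-2(d-2)$. □

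### C.4 Combining the Three Steps

*Proof of Theorem 4.1.* The minimum cost can be computed as an assignment problem. We can therefore check in polynomial time that $k$ given rankings are medians at pairwise distance at least $D$. So the problem is in NP.

Given a precoloring instance, apply Lemmas C.1, C.3 and C.4 in turn, and set $D=(4W-1)L$. This takes polynomial time and produces a set $S$ of distinct rankings on $O((\nu+k)^2\nu^4)$ candidates. The map $\sigma\mapsto M_\sigma$ sends the medians of $S$ onto the perfect matchings of $H$.

By (2), if $w(M_\sigma\triangle M_\tau)\ge2W$, then $F(\sigma,\tau)>4WL-L=D$. Otherwise this weight is at most $2W-1$, and $F(\sigma,\tau)<(4W-2)L+L=D$.

Hence $S$ has $k$ medians at pairwise distance at least $D$ exactly when $H$ has $k$ perfect matchings whose pairwise symmetric differences weigh at least $2W$. By Lemma C.1, this happens exactly when the precoloring extends. □
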